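\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\agg}{\mathrm{agg}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bO}{\mathbf O}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bth}{\bm\theta}
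\newcommand{\bxi}{\bm\xi}
\newcommand{\bu}{\bm u}
\newcommand{\calK}{\mathcal K}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hv}{\widehat v}
\newcommand{\hr}{\widehat\rho}
\newcommand{\hq}{\widehat q}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Exact Price of Not Knowing the Ridge in\\ High-Dimensional Change-Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ridge-regularized Hotelling-type (RHT) change-point tests are often aggregated over several ridge values, in the hope of matching the value that is best for the unknown mean shift. We determine how closely any test can match this oracle. We first show that the null correlation between two ridge statistics controls signal strength: against every shift, the better of the two retains at least that fraction of the signal-to-noise ratio of every ridge between them. Let $N$ count the halvings of this correlation along the stable part of the ridge path, let $M$ be the logarithmic length of the scan, and suppose that $z=\{2\log(NM/\alpha)\}^{1/2}$ diverges. For Gaussian data with an arbitrary covariance matrix, the maximin power at level $\alpha$ against single changes with oracle signal-to-noise ratio $z+x$ is $\alpha+(1-\alpha)\Phi(x)+o(1)$. The bound applies even to tests that know the covariance matrix. It is attained without that knowledge by a Cauchy combination over a data-driven grid, whose level is valid in finite samples. This gives a necessary and sufficient condition for ridge adaptation to be free.
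\end{abstract}

\section{Introduction}

Whether a regularization parameter can be chosen from the data as well as by an oracle is an old question. For estimation with the ridge smoothers of Hoerl and Kennard \cite{hoerl}, the answer is essentially yes, because these smoothers are ordered; see Kneip \cite{kneip} and Bellec and Yang \cite{bellec}. For testing the answer can be no. Spokoiny \cite{spokoiny} showed that unknown smoothness costs an iterated logarithm, and sharp results in the Gaussian sequence model are given by Ingster and Suslina \cite{ingster} and Ji and Nussbaum \cite{ji}. Kotekal and Gao \cite{kotekal} found the order of the cost of unknown sparsity in additive models with a general eigenvalue sequence. Unions of spectrally regularized tests over geometric grids attain minimax rates up to logarithmic or iterated-logarithmic factors; see Marteau and Math\'e \cite{marteau} and Hagrass et al.\ \cite{hagrass}.

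In high-dimensional mean testing, the ridge is applied to an inconsistent estimate of the covariance matrix. This construction was developed by Chen et al.\ \cite{chen} and Li et al.\ \cite{li2020}, and Robinson and Latimer \cite{robinson} optimized the shrinkage function for a given signal prior. Li and Xu \cite{lixu} introduced RHT scans for change points, with fixed trimming and a fixed finite set of ridge values. Zhao, Zhou and Feng \cite{zzf} combined the fixed-ridge p-values by the Cauchy rule of Liu and Xie \cite{liuxie}. They proved a joint null limit and a conditional consistency theorem, and observed in simulations that the combined test stays close to the best stable ridge. Elliptical and functional versions are studied by Song et al.\ \cite{song} and Zhao and Feng \cite{zhaofeng}. On the side of optimality, Liu et al.\ \cite{lgs} obtained the sharp constant for a dense change with identity covariance, and the minimax rate in Euclidean norm for a general covariance.

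These results leave open the question that motivates aggregation. If some ridge value would detect the change, how much more signal is needed by a test that is not told which one? One would also like to know how many ridge values to use, where to put them, and whether another procedure could do better than Cauchy aggregation. Zhao, Zhou and Feng \cite{zzf} name fixed-level calibration and growing or data-adaptive grids as problems for further work.

We answer these questions for a single change in Gaussian data. The key is the cross-ridge null correlation $\rho$, which has so far served as a calibration parameter. Along the ridge path, $-\log\rho$ is superadditive, and $\rho$ bounds the signal lost by a grid against \emph{every} shift (Theorem~\ref{thm:geometry}). The path therefore has an intrinsic size $N$, which can be estimated from the sample eigenvalues. We use it to build a Cauchy test with finite-sample level (Theorem~\ref{thm:level}). The main result (Theorem~\ref{thm:main}) gives the exact limiting maximin power over all tests and shows that this test attains it. The result holds for each covariance sequence separately, with no assumption on the condition number, the limiting spectrum or the limit of $p/n$. It covers untrimmed scans, vanishing levels and the two-sample problem.

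Section~2 describes the model and the test. Section~3 states the results, Section~4 evaluates them for standard spectra, and Section~5 discusses their scope. All proofs are in the Appendix.

\section{Problem formulation, ridge correlations and Cauchy aggregation}

\subsection{Model and fixed-ridge statistics}

We observe
\[
 \bm X_j=\bm\mu+\bm\delta\,1\{j>k\}+\bSigma^{1/2}\bm Z_j,\qquad j=1,\ldots,n,
\]
where $n\ge3$, the $\bm Z_j$ are independent $N(0,\bI_p)$ vectors, and $\bSigma$ has eigenvalues $\tau_1\ge\cdots\ge\tau_p>0$. All of $\bm\mu,\bm\delta,k,\bSigma$ are unknown, and the null hypothesis is $H_0:\bm\delta=0$. The location belongs to a scan set $\calK=\{k_-,\ldots,k_+\}\subseteq\{1,\ldots,n-1\}$. Put
\[
 \psi(k)=\log\frac{k}{n-k},\qquad M=1+\psi(k_+)-\psi(k_-),\qquad
 \bth=\Big\{\frac{k(n-k)}n\Big\}^{1/2}\bm\delta .
\]
Thus $M=1$ in the two-sample problem, $M$ is bounded under fixed trimming, and $M\sim2\log n$ without trimming.

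Let $m=n-1$. Multiplying the data matrix on the right by an orthonormal basis of the complement of $(1,\ldots,1)^T$ gives the $p\times m$ matrix
\[
 \bY=\bth\bu_k^T+\bE .
\]
The columns of $\bE$ are independent $N(0,\bSigma)$ vectors. The unit vector $\bu_k\in\R^m$ represents the centered step at $k$, and
\begin{equation}\label{eq:overlap}
 \bu_k^T\bu_l=\exp\{-|\psi(k)-\psi(l)|/2\}.
\end{equation}
With $\bS=\bY\bY^T/m$ and $\bH_\lambda=m^{-1}\bY^T(\bS+\lambda\bI_p)^{-1}\bY$, define
\[
 \hb(\lambda)=1-\frac{\tr\bH_\lambda}m,\qquad
 \hv(\lambda,\mu)=\frac{\tr(\bH_\lambda\bH_\mu)-m^{-1}\tr\bH_\lambda\tr\bH_\mu}{\hb(\lambda)\hb(\mu)},\qquad
 \hv(\lambda)=\hv(\lambda,\lambda),
\]
\[
 D_\lambda(k)=\frac{m\,\bu_k^T\bH_\lambda\bu_k-\tr\bH_\lambda}{\hb(\lambda)\{2\hv(\lambda)\}^{1/2}},\qquad
 T_\lambda=\max_{k\in\calK}D_\lambda(k).
\]
This is the scan statistic of \cite{lixu,zzf}, with divisor $n-1$ in the sample covariance matrix.

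For the population counterparts, let $\kappa=\kappa(\lambda)$ be the positive solution of the Mar\v cenko--Pastur equation
\[
 \frac\lambda\kappa=1-\frac{\tr\bA_\lambda}m,\qquad \bA_\lambda=\bSigma(\bSigma+\kappa\bI_p)^{-1}.
\]
Set
\[
 \beta(\lambda)=\frac{\lambda}{\kappa(\lambda)},\qquad
 d(\lambda,\mu)=\tr(\bA_\lambda\bA_\mu),\qquad
 v(\lambda,\mu)=\frac{d(\lambda,\mu)}{1-d(\lambda,\mu)/m},
\]
and write $d(\lambda)$ and $v(\lambda)$ for the diagonal values. The cross-ridge correlation and the signal-to-noise ratio are
\[
 \rho(\lambda,\mu)=\frac{v(\lambda,\mu)}{\{v(\lambda)v(\mu)\}^{1/2}},\qquad
 r_\lambda(\bth)=\frac{q(\lambda)}{\{2v(\lambda)\}^{1/2}},\qquad
 q(\lambda)=\bth^T\{\bSigma+\kappa(\lambda)\bI_p\}^{-1}\bth .
\]
They are the correlation kernel of \cite{li2020,lixu} and the drift of $D_\lambda$ at the true location in \cite{lixu,zzf}, evaluated at finite $(n,p,\bSigma)$. Define $\hr$ from $\hv$ in the same way. When $p<m$, all these quantities extend continuously to $\lambda=0$, and we then allow this value.

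\subsection{Cauchy combination over a data-driven ridge grid}

Fix $\omega\in(0,1)$ and a threshold $v_0>0$. The \emph{stable range} is
\[
 \Lambda=\{\lambda:\ \beta(\lambda)\ge\omega,\ v(\lambda)\ge v_0\}.
\]
The first restriction leaves a fraction $\omega$ of the degrees of freedom unused. The second keeps the effective dimension large. The function $\beta$ increases and $v$ decreases, so $\Lambda$ is a compact interval.

Call $\lambda_1<\cdots<\lambda_J$ a \emph{halving chain} if $\rho(\lambda_j,\lambda_{j+1})\le1/2$ for all $j<J$. We define
\[
 N=\text{the largest number of points of a halving chain in }\Lambda .
\]
Let $\widehat N$ be the corresponding number for $\hr$ on
\[
 \widehat\Lambda=\{\lambda:\ \hb(\lambda)\ge\omega(1-m^{-1/4}),\ \hv(\lambda)\ge v_0/2\}.
\]

For a level $\alpha\in(0,1)$, put $h=1/\log(e\widehat NM/\alpha)$. The grid $\lambda_1<\cdots<\lambda_L$ starts at the left end of $\widehat\Lambda$. Given $\lambda_\ell$, the next point is the smallest $\lambda>\lambda_\ell$ in $\widehat\Lambda$ such that
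\begin{equation}\label{eq:grid}
 -\log\hr(\lambda_\ell,\lambda)+\log\{\hb(\lambda)/\hb(\lambda_\ell)\}=h .
\end{equation}
When there is no such point, the grid ends with the right end of $\widehat\Lambda$.

Let $\bO$ be a Haar-distributed $m\times m$ orthogonal matrix, and let $\Pbb_{\bO}$ denote probability with respect to $\bO$ alone. The grid is a function of $\bS$, so it is the same for $\bY\bO$ and $\bY$. Define
\[
 P_\lambda(\bY)=\Pbb_{\bO}\{T_\lambda(\bY\bO)\ge T_\lambda(\bY)\},\qquad
 C_n(\bY)=\frac1L\sum_{\ell=1}^L\big[\tan\{\pi(1/2-P_{\lambda_\ell}(\bY))\}\big]_+ ,
\]
\[
 P_{\agg}=\Pbb_{\bO}\{C_n(\bY\bO)\ge C_n(\bY)\}.
\]
If $\widehat\Lambda$ is empty, set $\widehat N=1$ and $P_{\agg}=1$. The test $\varphi_{\agg}$ rejects when $P_{\agg}\le\alpha$. Its randomized version $\varphi^*_{\agg}$ rejects when $P_{\agg}\le\alpha h$, and otherwise rejects with probability $\alpha(1-h)$.

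\begin{remark}
Rotation calibration is classical; see Langsrud \cite{langsrud}, and Wang \cite{wang} for a recent use with tuning based on the sample eigenvalues. Truncated Cauchy scores appear in Fang et al.\ \cite{fang}. Here the truncation removes the need for the no-cancellation condition of \cite{zzf}. The new element of the procedure is the grid \eqref{eq:grid}.
\end{remark}

\section{Validity and optimality}

The first theorem is deterministic and holds for all $n$, $p$ and $\bSigma$.

\begin{theorem}[Null correlation controls signal strength]\label{thm:geometry}
Let $0<\lambda'\le\lambda\le\lambda''$.
\begin{enumerate}
\item[(a)] $\rho(\lambda',\lambda'')\le\rho(\lambda',\lambda)\,\rho(\lambda,\lambda'')$.
\item[(b)] For every $\bth\in\R^p$,
\[
 \max\{r_{\lambda'}(\bth),r_{\lambda''}(\bth)\}\ge\rho(\lambda',\lambda'')\,r_\lambda(\bth).
\]
\item[(c)] $\rho(\lambda',\lambda'')\ge 2(\lambda'\lambda'')^{1/2}/(\lambda'+\lambda'')$ and $\rho(\lambda',\lambda'')\ge\{v(\lambda'')/v(\lambda')\}^{1/2}$.
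\item[(d)] There is $\bth\ne0$ such that $r_\mu(\bth)\le\rho(\lambda,\mu)\,r_\lambda(\bth)/\beta(\lambda)$ for all $\mu$.
\end{enumerate}
\end{theorem}

By (c), $v$ falls by a factor of at least four at each step of a halving chain. Since $v\le m/\omega$ on $\Lambda$,
\begin{equation}\label{eq:Nbound}
 N\le1+\log_4\{m/(\omega v_0)\}
\end{equation}
whenever $\Lambda$ is nonempty. Write $r^*(\bth)=\max_{\lambda\in\Lambda}r_\lambda(\bth)$ for the signal-to-noise ratio of the oracle. The \emph{efficiency} of a deterministic grid is $\inf_{\bth\ne0}\max_\ell r_{\lambda_\ell}(\bth)/r^*(\bth)$.

\begin{corollary}[Number of ridge values needed]\label{cor:grid}
Suppose $\Lambda$ is nonempty. For each integer $K\ge1$, some grid of at most $KN+1$ points has efficiency at least $2^{-1/K}$. Every grid of $L$ points has efficiency at most $(2/\omega)\,2^{-N/(2L)}$.
\end{corollary}

The next theorem shows that choosing the grid from the data does not affect validity.

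\begin{theorem}[Finite-sample level]\label{thm:level}
For all $n,p,\bSigma,\omega$ and $v_0$, the tests $\varphi_{\agg}$ and $\varphi^*_{\agg}$ have size at most $\alpha$. If the rotations are replaced by permutations of the observations, the same holds for independent observations from any common distribution. Moreover, for $0<s\le1/4$,
\begin{equation}\label{eq:bonf}
 \min_{\ell}P_{\lambda_\ell}\le s\quad\Longrightarrow\quad P_{\agg}\le4Ls\log(1/s).
\end{equation}
\end{theorem}

For the main result let $n\to\infty$, and allow $p$, $\bSigma$, $\calK$, $\alpha$ and $v_0$ to depend on $n$. Put
\[
 z=\{2\log(NM/\alpha)\}^{1/2}.
\]

\begin{assumption}[Asymptotic regime]\label{ass}
The constant $\omega$ is fixed, $\alpha\to\alpha_0\in[0,1)$, and
\[
 c_0\{\log(\alpha^{-1}\log n)\}^5\le v_0\le n^{1/2}
\]
for a fixed $c_0>0$. The stable range $\Lambda$ is nonempty, and $z\to\infty$.
\end{assumption}

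At a fixed level, $v_0$ may be as small as a multiple of $(\log\log n)^5$. The condition $z\to\infty$ holds if the trimming vanishes, if the level vanishes, or if $N\to\infty$. The alternatives that the oracle sees with strength at least $r$ form the set
\[
 \Theta(r)=\{(\bm\mu,k,\bm\delta):\ k\in\calK,\ r^*(\bth)\ge r\}.
\]

\begin{theorem}[Exact maximin power]\label{thm:main}
Suppose Assumption~\ref{ass} holds, and fix $x\in\R$.
\begin{enumerate}
\item[(a)] Let $\varphi_n$ be any tests with size at most $\alpha$ at the true $\bSigma$. They may depend on $\bSigma$. Then
\[
 \limsup_{n\to\infty}\ \inf_{\Theta(z+x)}\Ebb\varphi_n\le\alpha_0+(1-\alpha_0)\Phi(x).
\]
\item[(b)] The aggregated tests, which use neither $\bSigma$ nor $x$, satisfy
\[
 \liminf_{n\to\infty}\ \inf_{\Theta(z+x)}\Ebb\varphi_{\agg}\ge\Phi(x),\qquad
 \lim_{n\to\infty}\ \inf_{\Theta(z+x)}\Ebb\varphi^*_{\agg}=\alpha_0+(1-\alpha_0)\Phi(x).
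\]
\end{enumerate}
\end{theorem}

The theorem locates the detection boundary to within an additive $o(1)$ and gives the whole power curve across it. Uniformly consistent detection over $\Theta(r_n)$ is possible if and only if $r_n-z\to\infty$, and in that case $\varphi_{\agg}$ achieves it. Randomization is used only to recover the term $\alpha_0\{1-\Phi(x)\}$, which is absent when the level vanishes.

\begin{corollary}[When adaptation is free]\label{cor:free}
Suppose Assumption~\ref{ass} holds and $z_0=\{2\log(M/\alpha)\}^{1/2}\to\infty$. For each deterministic $\lambda\in\Lambda$, a randomized level-$\alpha$ test based on $P_\lambda$ has power at least $\alpha_0+(1-\alpha_0)\Phi(x)-o(1)$ whenever $r_\lambda(\bth)\ge z_0+x$. A single level-$\alpha$ test with this power throughout $\Theta(z_0+x)$ exists if and only if $\log N=o(z_0)$. In that case $\varphi^*_{\agg}$ is such a test.
\end{corollary}

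\section{Examples}

The number $N$ is bounded under the spectral conditions of \cite{lixu,zzf}. For power-law spectra it has a transition at exponent $1/2$.

\begin{proposition}[Size of the ridge path]\label{prop:examples}
Suppose $p/n\to\gamma\in(0,\infty)$, $\omega$ is fixed and $1\le v_0\le n^{1/2}$. In each case below, $\Lambda$ is nonempty for large $n$.
\begin{enumerate}
\item[(a)] If $\tau_1$ is bounded and $\liminf p^{-1}\tr\bSigma^2>0$, then $N=O(1)$.
\item[(b)] If $\tau_j=j^{-s}$, then $N=O(1)$ for $0<s<1/2$, $N\asymp\log\log n$ for $s=1/2$, and $N\asymp\log n$ for $s>1/2$.
\end{enumerate}
\end{proposition}

\begin{table}[ht]
\centering
\caption{The boundary $z$ at a fixed level, up to an additive $o(1)$. Theorem~\ref{thm:main} applies to the five divergent entries in the last two columns.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Spectrum & Order of $N$ & Fixed trimming & No trimming\\
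\midrule
Case (a), or $s<1/2$ & $1$ & bounded & $(2\log\log n)^{1/2}$\\
$s=1/2$ & $\log\log n$ & $(2\log\log\log n)^{1/2}$ & $(2\log\log n)^{1/2}$\\
$s>1/2$ & $\log n$ & $(2\log\log n)^{1/2}$ & $2(\log\log n)^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

In case (a), Corollary~\ref{cor:free} shows that the unknown ridge costs nothing in the limit once the trimming or the level vanishes. At fixed trimming and level, Theorem~\ref{thm:geometry} still gives a numerical guarantee. Consecutive points of the ten-point grid in \cite{zzf} have ratio at most two. For every covariance matrix and every shift, that grid therefore retains at least $2\sqrt2/3>94\%$ of the best signal-to-noise ratio between its endpoints. Ten geometrically spaced points on the same interval retain more than $99\%$.

For $s>1/2$, Corollary~\ref{cor:grid} shows that every deterministic grid of fixed size loses a power of $n$ against some shift. A growing grid removes most of this loss, but no test removes all of it. Without trimming, the boundary in Table~\ref{tab} is $\sqrt2$ times the one for a known ridge. By \eqref{eq:Nbound}, no covariance matrix gives a larger factor.

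For $\bSigma=\bI_p$ and $p\asymp n$, we have $r^*(\bth)=\|\bth\|^2(2p)^{-1/2}\{1+O(v_0/n)\}$. The maximin power without trimming at
\[
 \|\bth\|^2\ge2(p\log\log n)^{1/2}+x(2p)^{1/2}
\]
thus tends to $\alpha+(1-\alpha)\Phi(x)$. The leading term is the sharp constant of Liu et al.\ \cite[Theorem~5]{lgs}, and the second term resolves their transition.

\section{Discussion}

The correlation between ridge statistics under the null hypothesis determines how many ridge values are needed, where to place them, and what not knowing the best one must cost. With the grid \eqref{eq:grid} and rotation calibration, Cauchy aggregation attains the limiting maximin power among all tests. This gives a decision-theoretic basis for the proposal of Zhao, Zhou and Feng \cite{zzf}.

The optimality is maximin over the classes $\Theta(r)$, which are defined through the ridge oracle. Other shrinkage functions can be more powerful at particular alternatives. Theorem~\ref{thm:main} concerns Gaussian noise and one change, and it does not determine the maximin power when $z$ stays bounded. Since $z$ grows slowly and the exponent in the lower bound on $v_0$ has not been optimized, Theorems~\ref{thm:geometry} and~\ref{thm:level} are the more useful statements at moderate sample sizes. Extending the power analysis to permutation calibration and to multiple changes remains open.

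\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}

\section{Proofs}

Unless stated otherwise, the positive constants $c,C$ depend only on $\omega$ and $c_0$. Asymptotic statements are made under Assumption~\ref{ass}, for large $n$ and uniformly in $(k,\bth)$. By \eqref{eq:Nbound} and $M\le1+2\log n$,
\begin{equation}\label{eq:scales}
 z^{10}\le Cv_0\le Cm^{1/2}.
\end{equation}
We argue for $\lambda>0$. The case $\lambda=0$ follows by continuity and Fatou's lemma.

For the true location $k$, put
\[
 \bxi=\bE\bu_k,\qquad \bW=\bE\bE^T-\bxi\bxi^T,\qquad
 \bR_\lambda=(\bW+m\lambda\bI_p)^{-1},\qquad \hq(\lambda)=\bth^T\bR_\lambda\bth .
\]
Then $\bxi\sim N(0,\bSigma)$ is independent of the Wishart matrix $\bW$, which has $m-1$ degrees of freedom, and $\bY\bY^T=\bW+(\bth+\bxi)(\bth+\bxi)^T$. A superscript $0$ marks a statistic computed from $\bE$ instead of $\bY$.

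For an increasing function $f$ with values in $[0,1]$, interlacing places both $\tr f(\bY\bY^T)$ and $\tr f(\bE\bE^T)$ in $[\tr f(\bW),\tr f(\bW)+1]$. Applying this to $\tr\bH_\lambda$ and $\tr(\bH_\lambda\bH_\mu)$ gives
\begin{equation}\label{eq:rank}
 |\hb-\hb^0|\le m^{-1}\ \text{ everywhere},\qquad
 |\hv-\hv^0|\le C,\quad|\hr-\hr^0|\le C/v_0\ \text{ on }\widehat\Lambda\times\widehat\Lambda .
\end{equation}

\begin{lemma}[Cauchy-kernel inequalities]\label{lem:kernel}
Parts (a) and (c) of Theorem~\ref{thm:geometry} hold, $v$ is decreasing and $\kappa$ is concave. If $Q>0$ and $1/Q$ is concave, then for $\lambda'\le\lambda\le\lambda''$,
\begin{equation}\label{eq:gridineq}
 \max\Big\{\frac{Q(\lambda')}{v(\lambda')^{1/2}},\frac{Q(\lambda'')}{v(\lambda'')^{1/2}}\Big\}
 \ge\rho(\lambda',\lambda'')\frac{Q(\lambda)}{v(\lambda)^{1/2}} .
\end{equation}
Almost surely, the same statements hold for $\hv$, $\hr$ and $\widehat\kappa(\lambda)=\lambda/\hb(\lambda)$.
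\end{lemma}

\begin{proof}
Subtracting the equations $\lambda=\kappa-\kappa\tr\bA_\lambda/m$ at two ridge values gives
$\lambda-\mu=\{\kappa(\lambda)-\kappa(\mu)\}\{1-d(\lambda,\mu)/m\}$. Hence
\begin{equation}\label{eq:divided}
 v(\lambda,\mu)=m\Big\{\frac{\kappa(\lambda)-\kappa(\mu)}{\lambda-\mu}-1\Big\}.
\end{equation}
Also $1/\kappa(\lambda)=\int(t+\lambda)^{-1}\nu(dt)$, where $\nu$ is the companion Mar\v cenko--Pastur law, a compactly supported probability measure on $[0,\infty)$; see \cite{bai}. The same formula holds for $\widehat\kappa$ with $\nu$ the spectral distribution of $\bY^T\bY/m$. Since $\bI_m-\bH_\lambda=\lambda(\bY^T\bY/m+\lambda\bI_m)^{-1}$, the resolvent identity gives \eqref{eq:divided} for $\hv$ and $\widehat\kappa$.

If $\nu$ has finitely many atoms, the rational function $1/\kappa$ has one zero between any two consecutive poles, and its derivative there is negative. Partial fractions give
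\[
 \kappa(\lambda)=\lambda+\int t\,\nu(dt)-\frac1m\int\frac{\sigma(dy)}{y+\lambda},
\]
where $\sigma$ is a positive measure on the convex hull of the support of $\nu$, with mass $m$ times the variance of $\nu$. Weak limits extend this formula to compactly supported $\nu$. Thus $\kappa$ is concave and, with $f_\lambda(y)=(y+\lambda)^{-1}$,
\begin{equation}\label{eq:cauchy}
 v(\lambda,\mu)=\int f_\lambda f_\mu\,d\sigma .
\end{equation}
In the empirical case $\sigma\ne0$ almost surely. The rest of the proof uses only \eqref{eq:cauchy}, which shows at once that $v$ is decreasing.

The ratio $f_{\lambda'}/f_\lambda$ decreases in $y$ and $f_{\lambda''}/f_\lambda$ increases. Chebyshev's association inequality for the measure $f_\lambda^2\,d\sigma$ gives $v(\lambda',\lambda'')v(\lambda)\le v(\lambda',\lambda)v(\lambda,\lambda'')$. This is (a).

With $t=\lambda''/\lambda'$ we have $f_{\lambda''}\le f_{\lambda'}\le tf_{\lambda''}$, so $v(\lambda',\lambda'')\ge v(\lambda'')$. Integrating $(f_{\lambda'}-f_{\lambda''})(tf_{\lambda''}-f_{\lambda'})\ge0$, as in Kantorovich's inequality, gives
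\[
 (1+t)v(\lambda',\lambda'')\ge v(\lambda')+tv(\lambda'')\ge2\{tv(\lambda')v(\lambda'')\}^{1/2}.
\]
This proves (c).

Finally, write $\lambda=a\lambda'+(1-a)\lambda''$. Then $f_{\lambda'}f_{\lambda''}=f_\lambda\{af_{\lambda''}+(1-a)f_{\lambda'}\}$. Integration and the Cauchy--Schwarz inequality yield
\[
 \frac{\rho(\lambda',\lambda'')}{v(\lambda)^{1/2}}\le\frac a{v(\lambda')^{1/2}}+\frac{1-a}{v(\lambda'')^{1/2}} .
\]
If $\bar r$ is the left side of \eqref{eq:gridineq}, the right side here is at most
$\bar r\{a/Q(\lambda')+(1-a)/Q(\lambda'')\}\le\bar r/Q(\lambda)$.
\end{proof}

We shall repeatedly use one consequence of (a): an interval whose endpoints have correlation $t$ contains at most $1+\log_2(1/t)$ points of a halving chain.

The next lemma is a dimension-free resolvent estimate of the kind developed by Cheng and Montanari \cite{cheng}. We prove the Gaussian version that we need.

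\begin{lemma}[Dimension-free deterministic equivalents]\label{lem:equiv}
There is a function $\chi$ of $\bW$, each fixed moment of which is bounded for large $n$, such that
\begin{equation}\label{eq:chi}
 \bR_\lambda\preceq\frac\chi m\{\bSigma+\kappa(\lambda)\bI_p\}^{-1}
 \qquad\text{whenever }\beta(\lambda)\ge\omega/2 .
\end{equation}
If $\beta(\lambda)\ge\omega/2$ and $v(\lambda)\ge1$, then
\begin{equation}\label{eq:equiv}
 \Ebb|\hb(\lambda)-\beta(\lambda)|\le \frac{Cv(\lambda)^{1/2}}m\le \frac{C}{m^{1/2}},\qquad
 \Ebb|m\beta(\lambda)\hq(\lambda)-q(\lambda)|\le \frac{Cq(\lambda)}{m^{1/2}} .
\end{equation}
\end{lemma}

\begin{proof}
Work in an eigenbasis of $\bSigma$. Let $\lambda_0$ be the smallest ridge with $\beta\ge\omega/2$, and let $\kappa_0=\kappa(\lambda_0)$. The set $I=\{i:\tau_i\ge4\kappa_0/\omega\}$ satisfies
\[
 |I|\le(1+\omega/4)\tr\bA_{\lambda_0}\le(1-\omega/4)m,\qquad
 \sum_{i\notin I}\tau_i\le C\kappa_0\tr\bA_{\lambda_0}\le C\kappa_0m .
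\]
Write $\bW=\bSigma^{1/2}\mathbf Z\mathbf Z^T\bSigma^{1/2}$ with $\mathbf Z$ standard Gaussian of size $p\times(m-1)$. Let $s_1$ be the smallest singular value of the rows $I$ of $\mathbf Z$, and let $s_2$ be the operator norm of the other rows of $\bSigma^{1/2}\mathbf Z$. Terms belonging to an empty block are omitted. With $l=m-|I|\ge\omega m/4$, standard Gaussian estimates \cite[Section~10]{halko} give
\[
 \Pbb\{s_1^{-1}\ge te\,m^{1/2}/l\}\le t^{-l}\quad(t\ge1),\qquad
 \Ebb s_2\le\Big(\sum_{i\notin I}\tau_i\Big)^{1/2}+\big(m\max_{i\notin I}\tau_i\big)^{1/2}.
\]
Together with Gaussian concentration, these bound each fixed moment of $m/s_1^2$ and of $s_2^2/(m\kappa_0)$. For every vector $\bm x$,
\[
 s_1\|\bSigma^{1/2}\bm x_I\|\le(\bm x^T\bW\bm x)^{1/2}+s_2\|\bm x\|,\qquad
 \bm x^T\bSigma\bm x\le\|\bSigma^{1/2}\bm x_I\|^2+C\kappa_0\|\bm x\|^2 .
\]
For $\lambda\ge\lambda_0$ we have $\kappa_0\le\kappa(\lambda)\le2\lambda/\omega$. Hence the smallest $\chi$ satisfying \eqref{eq:chi} is at most $C(1+m/s_1^2)\{1+s_2^2/(m\kappa_0)\}$.

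Now fix $\lambda$ and drop it from the notation. Note that $d\le v\le Cm$. The matrix $\bF=\bSigma^{1/2}\bR\bSigma^{1/2}\preceq\chi\bA/m$ satisfies
\begin{equation}\label{eq:F}
 \|\bF\|_{\op}\le\chi/m,\qquad\tr\bF\le\chi,\qquad\tr\bF^2\le\chi^2v/m^2 .
\end{equation}
Put $b_1=(1+\bxi^T\bR\bxi)^{-1}$ and $b=\Ebb b_1$. Jensen's inequality gives $b\ge c$. The Gaussian Poincar\'e inequality and $\bR\bW\bR\preceq\bR$ give $\Var(\tr\bF)\le4\Ebb\tr\bF^3$. Therefore
\[
 \Var(b_1)\le\Var(\bxi^T\bR\bxi)=2\Ebb\tr\bF^2+\Var(\tr\bF)\le Cv/m^2 .
\]
Every diagonal entry of $\bI_m-\bH^0$ has the law of $b_1$. Thus $\Ebb\hb^0=b$ and $\Var(\hb^0)\le Cv/m^2$.

Let $\widetilde\bR=(\bE\bE^T+m\lambda\bI_p)^{-1}$ and $\bB=m^{-1}(b\bSigma+\lambda\bI_p)^{-1}$. We have
\[
 \widetilde\bR-\bB=\widetilde\bR(mb\bSigma-\bE\bE^T)\bB,\qquad
 \widetilde\bR\bxi=b_1\bR\bxi,\qquad \bR-\widetilde\bR=b_1\bR\bxi\bxi^T\bR .
\]
By rotation invariance, $\Ebb\widetilde\bR\bE\bE^T=m\Ebb\widetilde\bR\bxi\bxi^T$, and by independence, $\Ebb\bR\bxi\bxi^T=\Ebb\bR\bSigma$. Consequently
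\begin{equation}\label{eq:loo}
 \Ebb\widetilde\bR-\bB=-m\,\Ebb\{bb_1\bR\bxi\bxi^T\bR\bSigma+(b_1-b)\bR\bxi\bxi^T\}\bB .
\end{equation}
The matrix $\bG=m\lambda\bB$ commutes with $\bSigma$ and lies between $0$ and $\bI_p$. By \eqref{eq:F},
$\Ebb\,\bxi^T\bR\bSigma\bG\bR\bxi\le Cv/m^2$ and $\Ebb(\bxi^T\bG\bR\bxi)^2\le C$. Taking traces in \eqref{eq:loo} thus gives $|m\lambda\Ebb\tr\widetilde\bR-\tr\bG|\le Cv^{1/2}$. Because $\tr\bH^0=p-m\lambda\tr\widetilde\bR$, this reads
\[
 \big|mb+\tr\{b\bSigma(b\bSigma+\lambda\bI_p)^{-1}\}-m\big|\le Cv^{1/2}.
\]
The expression inside the absolute value has derivative at least $m$ in $b$ and vanishes at $b=\beta$. So $|b-\beta|\le Cv^{1/2}/m$. With \eqref{eq:rank}, this proves the first bound in \eqref{eq:equiv}.

For the second bound, $\bB\preceq Cm^{-1}(\bSigma+\kappa\bI_p)^{-1}$, \eqref{eq:chi} and \eqref{eq:F} imply
\[
 \|\bth^T\bR\bxi\|_{L^4}+\|\bxi^T\bB\bth\|_{L^4}\le Cq^{1/2}/m,\qquad
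 \|\bxi^T\bR\bSigma\bB\bth\|_{L^4}\le Cq^{1/2}/m^2 .
\]
H\"older's inequality in \eqref{eq:loo} gives $|\bth^T(\Ebb\widetilde\bR-\bB)\bth|\le Cqv^{1/2}/m^2$. In addition, $0\le\Ebb\bth^T(\bR-\widetilde\bR)\bth\le Cq/m^2$ and $|m\beta\bth^T\bB\bth-q|\le Cq|b-\beta|$. Finally, the Poincar\'e inequality gives
\[
 \Var(\hq)\le4\Ebb\{(\bth^T\bR\bSigma\bR\bth)(\bth^T\bR\bW\bR\bth)\}\le Cq^2/m^3 .
\]
These estimates prove the second bound.
\end{proof}

\begin{lemma}[Size of the empirical grid]\label{lem:size}
Let $\Lambda'=\{\lambda:\beta(\lambda)\ge\omega(1-2m^{-1/4}),\ v(\lambda)\ge v_0/4\}$. For each deterministic $\lambda\in\Lambda'$,
\begin{equation}\label{eq:vhat}
 \hv(\lambda)/v(\lambda)=1+O_p(v_0^{-1/4}).
\end{equation}
With probability tending to one,
\begin{equation}\label{eq:good}
 \Lambda\subseteq\widehat\Lambda\subseteq\Lambda',\qquad cz^{-2}\le h\le Cz^{-2},\qquad L\le CNz^2 .
\end{equation}
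\end{lemma}

\begin{proof}
The function $\hb$ is increasing. By \eqref{eq:equiv} at the left end of $\Lambda'$, the event $\mathcal E=\{\hb\ge\omega/4\text{ on }\Lambda'\}$ has probability tending to one. Let $\lambda\in\Lambda'$, $0<s\le1$, $\mu\ge(1+s)\lambda$ and $v(\mu)\ge1$. Then \eqref{eq:divided} and \eqref{eq:equiv} give
\[
 \Ebb\{|\hv(\lambda,\mu)-v(\lambda,\mu)|;\mathcal E\}\le Cv(\lambda)^{1/2}/s .
\]
By \eqref{eq:cauchy}, $v(\lambda,(1+s)\lambda)/v(\lambda)\in[(1+s)^{-1},1]$ and $v((1+s)\lambda)\ge v(\lambda)/4$, and likewise for $\hv$. Taking $s=v(\lambda)^{-1/4}$ gives $\Ebb\{|\hv(\lambda)/v(\lambda)-1|;\mathcal E\}\le Cv(\lambda)^{-1/4}$, which proves \eqref{eq:vhat}. Combining this with the case $s=1$ gives
\begin{equation}\label{eq:rhohat}
 \Pbb\{|\hr(\lambda,\mu)-\rho(\lambda,\mu)|>0.1,\ \mathcal E\}\le Cv(\mu)^{-1/4},
 \qquad\lambda,\mu\in\Lambda',\quad\mu\ge2\lambda .
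\end{equation}
The inclusions in \eqref{eq:good} follow from monotonicity of $\hb$ and $\hv$, and from \eqref{eq:equiv} and \eqref{eq:vhat} at the endpoints of $\Lambda$ and $\Lambda'$.

We next show that a halving chain in $\Lambda'$ has at most $N+C$ points. It suffices to check that $v$ varies by a bounded factor on each component of $\Lambda'\setminus\Lambda$. This is clear on the right. On the left, let $\lambda$ be the left end of $\Lambda$ and let $\mu<\lambda$ belong to $\Lambda'$. Then $\tr\bA_\mu\le\frac54\tr\bA_\lambda$. If $\kappa(\mu)\ge\kappa(\lambda)/2$, we have $d(\mu)\le4d(\lambda)$. Otherwise $\bA_\mu-\bA_\lambda\succeq(\bA_\lambda-\bA_\lambda^2)/2$. This forces $d(\lambda)\ge\frac12\tr\bA_\lambda$, and so $d(\mu)\le\tr\bA_\mu\le\frac52d(\lambda)$. Since $d\le v\le2d/\omega$ on $\Lambda'$, the claim follows.

Starting from the right, cut $\Lambda'$ into closed cells whose endpoints have $\rho=1/2$, with a last cell whose endpoints have $\rho\ge1/2$. There are at most $N+C$ cells. The values of $v$ at their right endpoints start at $v_0/4$ and grow by a factor of at least four. By Theorem~\ref{thm:geometry}(c), each cell except possibly the last has endpoint ratio at least two, and a cell with a smaller ratio has $\hr>0.9$. Summing \eqref{eq:rhohat} over the cells gives an error probability $O(v_0^{-1/4})$. Thus, with probability tending to one, every cell has $\hr\ge0.4$ and every cell but the last has $\hr\le0.6$.

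On this event a cell contains at most two points of a halving chain for $\hr$, so $\widehat N\le CN$. A cell also contains at most two points of a halving chain for $\rho$, so $\Lambda$ contains at least $N/2-1$ cut points. Every second one of these gives a halving chain for $\hr$, because $0.6^2<1/2$. Since $\widehat N\ge1$, we get $\widehat N\ge cN$. Hence $h\asymp z^{-2}$.

In each step satisfying \eqref{eq:grid}, one of the two terms is at least $h/2$. This happens at most $C/h$ times for the second term, because $c\le\hb\le1$. By Lemma~\ref{lem:kernel}, an interval containing $\lceil2/h\rceil$ steps in which it happens for the first term has endpoint correlation below $1/2$. There are therefore at most $\widehat N\lceil2/h\rceil$ such steps, and $L\le C\widehat N/h$.
\end{proof}

Write $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. We use the following case of the chaining inequality \cite[Corollary~2.2.5]{vdv}. If a separable process is indexed by a subset of an interval of length $w$, then
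\begin{equation}\label{eq:chain}
 \|Z_s-Z_t\|_{\psi_1}\le C|s-t|^{1/2}\ \text{ for all }s,t
 \quad\Longrightarrow\quad
 \big\|\sup_{s,t}|Z_s-Z_t|\big\|_{\psi_1}\le C'w^{1/2}.
\end{equation}

\begin{lemma}[Rotated scan statistics]\label{lem:sphere}
\leavevmode
\begin{enumerate}
\item[(a)] For $\lambda\in\widehat\Lambda$ and $z\le t\le2z$, $\ \Pbb_{\bO}\{T_\lambda(\bY\bO)\ge t\}\le CMz^8e^{-t^2/2}$.
\item[(b)] For deterministic $\lambda_*\in\Lambda$, $D^0_{\lambda_*}(k)\xrightarrow{d}N(0,1)$. For deterministic $w>0$,
\[
 \Ebb\sup\big\{|D^0_\lambda(k)-D^0_{\lambda_*}(k)|:\ -\log\hr^0(\lambda_*,\lambda)\le w\big\}\le Cw^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bm g\sim N(0,\bI_m)$ and $\bm U=\bm g/\|\bm g\|$. For a symmetric matrix $\bC$ with trace zero, put $Z(\bC)=m\bm U^T\bC\bm U/\sqrt2$. Since $\sqrt2Z(\bC)=\Ebb(\bm g^T\bC\bm g\mid\bm U)$, Jensen's inequality gives
\begin{equation}\label{eq:psi}
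 \|Z(\bC)\|_{\psi_1}\le C\|\bC\|_F .
\end{equation}
Suppose $\|\bC\|_F=1$. If $\|\bC\|_{\op}\to0$, Lyapunov's theorem and $\|\bm g\|^2/m\to1$ show that $Z(\bC)$ is asymptotically standard normal. Let $c_i$ be the eigenvalues of $\bC$ and put $a_i=c_i-\sqrt2t/m$. In an eigenbasis, $Z(\bC)\ge t$ is the event $\sum a_i(g_i^2-1)\ge\sqrt2t$. For $t>0$ we have $\sum a_i^2=1+2t^2/m$ and $a_i\le\|\bC\|_{\op}$. Moreover
\[
 \log\Ebb e^{sa_i(g_i^2-1)}\le \frac{s^2a_i^2}{1-2s\|\bC\|_{\op}},\qquad 0\le 2s\|\bC\|_{\op}<1 .
\]
The Bernstein--Chernoff bound gives
\begin{equation}\label{eq:tail}
 \Pbb\{Z(\bC)\ge t\}\le\exp\Big\{-\frac{t^2}{2+4t^2/m+3t\|\bC\|_{\op}}\Big\}.
\end{equation}

Let $\bC_\lambda$ be $\bH_\lambda-m^{-1}(\tr\bH_\lambda)\bI_m$ divided by its Frobenius norm $\hb(\lambda)\hv(\lambda)^{1/2}$. On $\widehat\Lambda$ we have $\|\bC_\lambda\|_{\op}\le Cv_0^{-1/2}\le Cz^{-5}$. The rotated statistic at $k$ is $m(\bO\bu_k)^T\bC_\lambda(\bO\bu_k)/\sqrt2$.

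The vectors $\bu_k-\bu_l$ and $\bu_k+\bu_l$ are orthogonal. By polarization, the increment between $k$ and $l$ equals $\frac12\|\bu_k-\bu_l\|\,\|\bu_k+\bu_l\|$ times the difference of two variables distributed as $Z(\bC_\lambda)$. By \eqref{eq:overlap} and \eqref{eq:psi}, its $\psi_1$ norm is at most $C|\psi(k)-\psi(l)|^{1/2}$.

Divide $\calK$ into at most $Mz^8$ blocks on which $\psi$ varies by at most $z^{-8}$. By \eqref{eq:chain}, the oscillation on a block exceeds $1/z$ with probability at most $2e^{-cz^3}$. By \eqref{eq:tail} and \eqref{eq:scales}, the value at one chosen point of the block exceeds $t-1/z$ with probability at most $Ce^{-t^2/2}$. A union bound proves (a).

For (b), replace $\bE$ by $\bE\bO$, which has the same law, and condition on $\bE$. The process $D^0_\lambda(k)$ becomes $Z(\bC^0_\lambda)$. By \eqref{eq:rank} and Lemma~\ref{lem:size}, $\|\bC^0_{\lambda_*}\|_{\op}\to0$ in probability, which gives the normal limit. Put $t(\lambda)=-\log\hr^0(\lambda_*,\lambda)$. For $\lambda,\mu$ on the same side of $\lambda_*$, Lemma~\ref{lem:kernel} gives
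\[
 \|\bC^0_\lambda-\bC^0_\mu\|_F^2=2\{1-\hr^0(\lambda,\mu)\}\le-2\log\hr^0(\lambda,\mu)\le2|t(\lambda)-t(\mu)| .
\]
Now apply \eqref{eq:psi} and \eqref{eq:chain} on each side, with $t(\lambda)$ as the index.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:geometry} and Corollary~\ref{cor:grid}}

\begin{proof}
Parts (a) and (c) are in Lemma~\ref{lem:kernel}. For $\bth\ne0$,
\[
 1/q(\lambda)=\min\{\bm x^T\bSigma\bm x+\kappa(\lambda)\|\bm x\|^2:\ \bth^T\bm x=1\}
\]
is a minimum of concave functions. So (b) follows from \eqref{eq:gridineq}. For (d), take $\theta_i^2=\tau_i^2/\{\tau_i+\kappa(\lambda)\}$ in an eigenbasis of $\bSigma$. Then $q(\mu)=d(\lambda,\mu)$, and
\[
 \frac{r_\mu(\bth)}{r_\lambda(\bth)}=\rho(\lambda,\mu)\frac{1-d(\lambda,\mu)/m}{1-d(\lambda)/m}\le\frac{\rho(\lambda,\mu)}{\beta(\lambda)} .
\]

For the corollary, cross $\Lambda$ in steps of correlation $2^{-1/K}$ and add the right endpoint. There are fewer than $KN$ full steps, since otherwise (a) would give a halving chain of $N+1$ points. Part (b) gives the stated efficiency.

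Conversely, fix a halving chain of $N$ points in $\Lambda$ and a grid of $L$ points. For each chain point take its largest correlation with a grid point, and let $t$ be the smallest of these numbers. A grid point has correlation at least $t$ with at most $2\{1+\log_2(1/t)\}$ chain points. Hence $t\le2^{1-N/(2L)}$. Part (d), at a chain point attaining $t$, bounds the efficiency by $t/\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:level}}

\begin{proof}
For fixed $\bY$, invariance of Haar measure gives $\Pbb_{\bO}\{P_{\agg}(\bY\bO)\le a\}\le a$ for all $a\ge0$, and similarly for each $P_\lambda$. Under $H_0$, $\bY\bO$ has the law of $\bY$ and the same $\bS$. Hence $\Pbb(P_{\agg}\le a\mid\bS)\le a$. Since $h$ is a function of $\bS$, the conditional size of $\varphi^*_{\agg}$ is at most $\alpha h+\alpha(1-h)=\alpha$. The argument applies equally to the permutation group.

For \eqref{eq:bonf} we use a truncation related to the harmonic-mean bounds of Vovk and Wang \cite{vovk}. The score $[\cot(\pi P)]_+$ is at most $1/P$, and it is at least $1/(4P)$ when $P\le1/4$. So the observed sum of scores is at least $t=1/(4s)\ge1$. Truncating each rotated score at $t$ does not change the event that their sum reaches $t$. Each truncated score has mean at most $1+\log t$. Markov's inequality gives $P_{\agg}\le L(1+\log t)/t\le4Ls\log(1/s)$.
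\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of (a)]
We use a truncated second-moment argument, as in Ingster and Suslina \cite{ingster}. Theorem~\ref{thm:geometry} supplies enough nearly orthogonal alternatives.

\emph{Step 1: ridges and locations.} Take a halving chain of $N$ points in $\Lambda$. Discard the points with $v>m/z^2$; there are $O(\log z)$ of them. Of the rest, keep the first and then every $\lceil3\log_2z\rceil$th. If none remains, use the right end of $\Lambda$, where $v=v_0\le m/z^2$. We obtain at least $cN/\log z$ ridges with $v_0\le v\le m/z^2$ and pairwise correlations at most $z^{-3}$.

Consecutive values of $\psi$ differ by at most $2\log2$. By \eqref{eq:overlap}, we can choose at least $cM/\log z$ locations with $(\bu_k^T\bu_l)^2\le z^{-3}$ for $k\ne l$. Index the resulting pairs $(\lambda,k)$ by $j=1,\ldots,J$, where $J\ge cNM/(\log z)^2$. All limits below are uniform in these indices.

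\emph{Step 2: priors.} Work in an eigenbasis of $\bSigma$. For $j=(\lambda,k)$, let $\theta_i=\epsilon_i\tau_i^{1/2}a_i$, with independent uniform signs $\epsilon_i$ and $a_i>0$ given by
\[
 a_i^2=\frac{(z+x)\{2v(\lambda)\}^{1/2}}{d(\lambda)}\cdot\frac{\tau_i}{\tau_i+\kappa(\lambda)} .
\]
Choose $\bm\mu$ so that the average of the $n$ mean vectors is zero. Then $r_\lambda(\bth)=z+x$, so the prior is supported on $\Theta(z+x)$. Since $v/d=1+v/m$, \eqref{eq:scales} gives
\begin{equation}\label{eq:amp}
 w:=\Big(\frac12\sum_ia_i^4\Big)^{1/2}=z+x+O(z^{-1}),\qquad\max_ia_i^2\le Cz^{-4}.
\end{equation}
Let $\Pbb_j$ be the mixture law and $\Pbb_0$ the null law with mean zero. With $\bm g_i\in\R^m$ the $i$th row of $\bSigma^{-1/2}\bY$,
\[
 \mathcal L_j=\frac{d\Pbb_j}{d\Pbb_0}=\prod_ie^{-a_i^2/2}\cosh(a_i\bm g_i^T\bu_k).
\]

Suppose $\bm g_i^T\bu_k=\zeta_i+e_i$, where the $\zeta_i$ are independent standard normal variables and the $e_i$ are constants with $\max e_i^2\le Cz^{-4}$. Uniformly in these constants,
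\begin{equation}\label{eq:lan}
 \log\mathcal L_j=wZ_j+\frac12\sum_ia_i^2e_i^2-\frac{w^2}2+o_p(1),\qquad
 Z_j=\frac1{2w}\sum_ia_i^2(\zeta_i^2-1).
\end{equation}
To see this, use $|\log\cosh t-t^2/2+t^4/12|\le Ct^6$ and \eqref{eq:amp}. The cross term $\sum a_i^2e_i\zeta_i$ has variance $O(z^{-2})$. The sum $\sum a_i^4(\zeta_i+e_i)^4/12$ has mean $w^2/2+O(z^{-2})$ and variance $O(z^{-6})$. The remainder has expected absolute value $O(z^{-2})$.

The variable $Z_j$ is asymptotically standard normal by Lyapunov's theorem. Fix $\eta>0$ and put $\mathcal A_j=\{\log\mathcal L_j\le z^2/2-\eta z\}$. Under $\Pbb_j$, given the signs, $e_i=\epsilon_ia_i$. Hence $\log\mathcal L_j=wZ_j+w^2/2+o_p(1)$, and
\[
 \Pbb_j(\mathcal A_j)\to f:=\Phi(-x-\eta).
\]

\emph{Step 3: cross moments.} Let $j'=(\lambda',k')\ne j$, with amplitudes $a_i'$ and corresponding $w'$, and put $\varrho=\bu_k^T\bu_{k'}>0$. Then
\[
 \frac{\varrho^2}2\sum_ia_i^2a_i'^2=\varrho^2ww'\frac{d(\lambda,\lambda')}{\{d(\lambda)d(\lambda')\}^{1/2}}
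 \le2ww'\varrho^2\rho(\lambda,\lambda')=O(z^{-1}).
\]
Therefore $\Ebb_0\mathcal L_j\mathcal L_{j'}=\prod_i\cosh(\varrho a_ia_i')\to1$.

Consider the probability measure proportional to $\mathcal L_j\mathcal L_{j'}\,d\Pbb_0$. Under it, $\bm g_i$ is a standard Gaussian vector plus $\epsilon_ia_i\bu_k+\epsilon_i'a_i'\bu_{k'}$. The sign pairs are independent of each other and of the Gaussian vectors, with probabilities proportional to $\exp(\varrho\epsilon_i\epsilon_i'a_ia_i')$. Given the signs, \eqref{eq:lan} applies with $e_i=\epsilon_ia_i+\varrho\epsilon_i'a_i'$, and
\[
 \frac12\sum_ia_i^2e_i^2\ge w^2+\varrho\sum_i\epsilon_i\epsilon_i'a_i^3a_i' .
\]
The last sum has nonnegative mean and variance $O(z^{-6})$. So $\log\mathcal L_j\ge wZ_j+w^2/2-o_p(1)$, and likewise for $j'$. The covariance of $Z_j$ and $Z_{j'}$ is $\varrho^2\sum a_i^2a_i'^2/(2ww')\to0$. By the bivariate Lyapunov theorem they converge to independent standard normal variables. It follows that
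\[
 \Ebb_0(\mathcal L_j1_{\mathcal A_j}\mathcal L_{j'}1_{\mathcal A_{j'}})\le f^2+o(1).
\]

\emph{Step 4: conclusion.} Put $\overline{\mathcal L}=J^{-1}\sum_j\mathcal L_j1_{\mathcal A_j}$, so that $f_n:=\Ebb_0\overline{\mathcal L}\to f$. The truncation gives
$\Ebb_0(\mathcal L_j^21_{\mathcal A_j})\le e^{z^2/2-\eta z}=\alpha^{-1}NMe^{-\eta z}$. With Step 3,
\[
 \alpha\Var_0(\overline{\mathcal L})\le C(\log z)^2e^{-\eta z}+o(1)\to0 .
\]
For a test with $\Ebb_0\varphi_n\le\alpha$, the Cauchy--Schwarz inequality gives
\[
 \inf_{\Theta(z+x)}\Ebb\varphi_n\le\frac1J\sum_j\Ebb_j\varphi_n
 \le1-f_n+\Ebb_0(\varphi_n\overline{\mathcal L})
 \le1-f_n+\alpha f_n+\{\alpha\Var_0(\overline{\mathcal L})\}^{1/2}.
\]
The right side tends to $\alpha_0+(1-\alpha_0)\Phi(x+\eta)$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of (b)]
Take any sequence of alternatives in $\Theta(z+x)$, and choose $\lambda_*\in\Lambda$ with $r_{\lambda_*}(\bth)\ge z+x$. We work on the event \eqref{eq:good} and evaluate all local statistics at the true $k$. Let $\lambda'\le\lambda_*\le\lambda''$ be the nearest grid points on either side. They are random and may depend on $\bxi$.

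\emph{Step 1: decomposition.} Put $Q_\lambda=(\bth+\bxi)^T\bR_\lambda(\bth+\bxi)$. The Sherman--Morrison formula gives $\bu_k^T\bH_\lambda\bu_k=Q_\lambda/(1+Q_\lambda)$. Hence
\begin{equation}\label{eq:DG}
 D_\lambda=\frac{G_\lambda}{1+\varepsilon_\lambda G_\lambda},\qquad
 G_\lambda=\frac{\hb(\lambda)(1+Q_\lambda)-1}{\varepsilon_\lambda},\qquad
 \varepsilon_\lambda=\frac{\{2\hv(\lambda)\}^{1/2}}m .
\end{equation}
On $\widehat\Lambda$ we have $v_0^{1/2}/m\le\varepsilon_\lambda\le Cm^{-1/2}$. With $Q^0_\lambda=\bxi^T\bR_\lambda\bxi$,
\begin{equation}\label{eq:split}
 G_\lambda=\frac{\hb(\lambda)(1+Q^0_\lambda)-1}{\varepsilon_\lambda}
 +\frac{\hb(\lambda)}{\varepsilon_\lambda}\{\hq(\lambda)+2\bth^T\bR_\lambda\bxi\}.
\end{equation}

\emph{Step 2: noise.} Let $\lambda\in\{\lambda',\lambda''\}$. By \eqref{eq:grid} and Lemma~\ref{lem:kernel}, $\hr(\lambda_*,\lambda)\ge e^{-h}$. By \eqref{eq:rank}, $-\log\hr^0(\lambda_*,\lambda)\le Cz^{-2}$. Lemma~\ref{lem:sphere}(b) gives $D^0_\lambda=D^0_{\lambda_*}+o_p(1)=O_p(1)$. The identity \eqref{eq:DG} for $\bE$ then gives $G^0_\lambda=D^0_{\lambda_*}+o_p(1)$ and $Q^0_\lambda=O_p(1)$. By \eqref{eq:rank} again, the first term in \eqref{eq:split} equals
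\[
 \frac{\varepsilon^0_\lambda}{\varepsilon_\lambda}G^0_\lambda
 +\frac{\{\hb(\lambda)-\hb^0(\lambda)\}(1+Q^0_\lambda)}{\varepsilon_\lambda}
 =D^0_{\lambda_*}+o_p(1).
\]

\emph{Step 3: cross term.} We use the ordering of the resolvents, in the spirit of Kneip \cite{kneip}. Set $\bR_\infty=0$. For $\lambda<\mu$ in $\Lambda'\cup\{\infty\}$ we have $0\preceq\bR_\lambda-\bR_\mu\preceq\bR_\lambda$, so \eqref{eq:F} gives
\[
 \Var\{\bth^T(\bR_\lambda-\bR_\mu)\bxi\mid\bW\}\le\frac\chi m\{\hq(\lambda)-\hq(\mu)\}.
\]
The Sudakov--Fernique inequality states that, of two Gaussian processes with equal means, the one with smaller increment variances has the smaller expected supremum \cite[Theorem~2.2.3]{adler}. Comparing with a Brownian motion $B$ at time $\hq(\lambda)$, we obtain
\[
 \Ebb\Big[\sup_{\lambda\in\Lambda'\cup\{\infty\}}\{-2\bth^T\bR_\lambda\bxi-z^{-2}\hq(\lambda)\}\Bigm|\bW\Big]
 \le\Ebb_B\sup_{t\ge0}\{2(\chi/m)^{1/2}B_t-z^{-2}t\}=\frac{2\chi z^2}m .
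\]
The supremum on the left is nonnegative, so it is $O_p(z^2/m)$. Since $z^2/v_0^{1/2}\to0$, the second term in \eqref{eq:split} is at least
\[
 (1-z^{-2})\,\widehat r(\lambda)-o_p(1),\qquad
 \widehat r(\lambda)=\frac{m\hb(\lambda)\hq(\lambda)}{\{2\hv(\lambda)\}^{1/2}},
\]
uniformly on $\widehat\Lambda$.

\emph{Step 4: signal.} The function $1/\hq(\lambda)=\min\{\bm x^T(\bW+m\lambda\bI_p)\bm x:\bth^T\bm x=1\}$ is concave. The empirical version of \eqref{eq:gridineq} and the grid rule \eqref{eq:grid} give
\[
 \max\{\widehat r(\lambda'),\widehat r(\lambda'')\}\ge e^{-2h}\,\widehat r(\lambda_*).
\]
Only the deterministic ridge $\lambda_*$ remains. By \eqref{eq:equiv}, \eqref{eq:vhat} and \eqref{eq:scales},
$\widehat r(\lambda_*)=r_{\lambda_*}(\bth)\{1+o_p(z^{-1})\}$. Combining Steps 2--4,
\[
 \max(G_{\lambda'},G_{\lambda''})\ge z+x+D^0_{\lambda_*}-o_p(1).
\]
The map $G\mapsto G/(1+\varepsilon G)$ is increasing on $(0,\infty)$ and is at least $G-\varepsilon G^2$. Since $z^2m^{-1/2}\to0$, the same lower bound holds for $\max(D_{\lambda'},D_{\lambda''})$. Thus, for each fixed $\eta>0$,
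\begin{equation}\label{eq:exceed}
 \liminf_{n\to\infty}\Pbb\{\max_\ell T_{\lambda_\ell}\ge z+\eta\}\ge\Phi(x-\eta).
\end{equation}

\emph{Step 5: calibration.} On the event in \eqref{eq:exceed}, Lemma~\ref{lem:sphere}(a) gives
\[
 \min_\ell P_{\lambda_\ell}\le s:=CMz^8e^{-z^2/2-\eta z}=Cz^8e^{-\eta z}\alpha/N .
\]
Here $\log(1/s)\le z^2$ for large $n$. By \eqref{eq:bonf} and \eqref{eq:good},
\[
 P_{\agg}\le Cz^{12}e^{-\eta z}\alpha\le\alpha h
\]
for large $n$. Letting $\eta\downarrow0$ gives $\liminf\Pbb(P_{\agg}\le\alpha h)\ge\Phi(x)$, which proves the claim for $\varphi_{\agg}$. Since $h\to0$ in probability, it also gives $\liminf\Ebb\varphi^*_{\agg}\ge\alpha_0+(1-\alpha_0)\Phi(x)$. The sequence of alternatives was arbitrary, and part (a) supplies the matching upper bound.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:free} and Proposition~\ref{prop:examples}}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
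The bound \eqref{eq:scales} also holds for $z_0\le z$. Steps 1--4 above, with $z_0$ in place of $z$ and $\lambda'=\lambda''=\lambda_*=\lambda$, give $\liminf\Pbb(T_\lambda\ge z_0+\eta)\ge\Phi(x-\eta)$. On this event and $\{\lambda\in\widehat\Lambda\}$, Lemma~\ref{lem:sphere}(a) with $z_0$ gives $P_\lambda\le\alpha z_0^{-2}$ for large $n$. Reject when this inequality holds, and otherwise reject with probability $\alpha(1-z_0^{-2})$. This proves the first claim.

Next, $z-z_0=2\log N/(z+z_0)$ tends to zero if and only if $\log N=o(z_0)$. In that case $\Theta(z_0+x)\subseteq\Theta(z+x-\eta)$ eventually for every $\eta>0$, and Theorem~\ref{thm:main}(b) applies. Otherwise $\Theta(z_0+x)\supseteq\Theta(z+x-\eta)$ along a subsequence for some $\eta>0$. Theorem~\ref{thm:main}(a) then bounds the limiting minimum power on that subsequence by $\alpha_0+(1-\alpha_0)\Phi(x-\eta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
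Constants may now depend on $\gamma$ and on the spectral model. Put $\rho_0(\lambda,\mu)=d(\lambda,\mu)/\{d(\lambda)d(\mu)\}^{1/2}$. On $\Lambda$ we have $\omega\rho_0\le\rho\le\rho_0/\omega$.

Where $\kappa\ge\tau_1$, the bounds $\bSigma/(2\kappa)\preceq\bA_\lambda\preceq\bSigma/\kappa$ give $\rho_0\ge1/4$. This part of $\Lambda$ therefore contains $O(1)$ points of any halving chain. By Theorem~\ref{thm:geometry}(c), the same is true of the part where $d\ge cm$. In case (a) these two parts cover $\Lambda$, and a large constant $\kappa$ gives a point of $\Lambda$.

In case (b), put $t=\kappa^{-1/s}$. The eigenvalues of $\bA_\lambda$ are within a factor of two of $\min\{1,(t/j)^s\}$. With $s'=\min(s,3/4)$, this gives $d\ge\lfloor t\rfloor/4$ and $\tr\bA_\lambda\le Ct^{s'}p^{1-s'}$ for $t\le p$. Thus $\Lambda$ includes the range $n^{2/3}\le t\le cn$. The ranges $t\le1$ and $t\ge p$ contribute $O(1)$ chain points by the preceding paragraph. For $1\le t\le t'\le p$, summing over $j\le t$, $t<j\le t'$ and $j>t'$ gives
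\[
 \rho_0\asymp1\quad(s<\tfrac12),\qquad
 \rho_0\asymp\Big\{\frac{\log(ep/t')}{\log(ep/t)}\Big\}^{1/2}\quad(s=\tfrac12),\qquad
 \rho_0\le C\Big(\frac t{t'}\Big)^{s'-1/2}\quad(s>\tfrac12).
\]
The first two relations give $N=O(1)$ and $N\asymp\log\log n$. The third gives $N\ge c\log n$, and \eqref{eq:Nbound} gives the reverse bound.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{adler} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{bai} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.

\bibitem{bellec} P. C. Bellec and D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. In \emph{Proc.\ ICML}, 2020.

\bibitem{chen} L. S. Chen, D. Paul, R. L. Prentice and P. Wang. A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. \emph{J. Amer. Statist. Assoc.} 106 (2011), 1345--1360.

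\bibitem{cheng} C. Cheng and A. Montanari. Dimension free ridge regression. \emph{Ann. Statist.} 52 (2024).

\bibitem{fang} Y. Fang, C. Chang, Y. Park and G. C. Tseng. Heavy-tailed distribution for combining dependent p-values with asymptotic robustness. \emph{Statist. Sinica} 33 (2023).

\bibitem{hagrass} O. Hagrass, B. K. Sriperumbudur and B. Li. Spectral regularized kernel goodness-of-fit tests. arXiv:2308.04561.

\bibitem{halko} N. Halko, P. G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.} 53 (2011), 217--288.

\bibitem{hoerl} A. E. Hoerl and R. W. Kennard. Ridge regression: biased estimation for nonorthogonal problems. \emph{Technometrics} 12 (1970), 55--67.

\bibitem{ingster} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

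\bibitem{ji} P. Ji and M. Nussbaum. Sharp adaptive nonparametric testing for Sobolev ellipsoids. arXiv:1210.8162.

\bibitem{kneip} A. Kneip. Ordered linear smoothers. \emph{Ann. Statist.} 22 (1994), 835--866.

\bibitem{kotekal} S. Kotekal and C. Gao. Minimax signal detection in sparse additive models. arXiv:2304.09398.

\bibitem{langsrud} \O. Langsrud. Rotation tests. \emph{Statist. Comput.} 15 (2005), 53--60.

\bibitem{li2020} H. Li, A. Aue, D. Paul, J. Peng and P. Wang. An adaptable generalization of Hotelling's $T^2$ test in high dimension. \emph{Ann. Statist.} 48 (2020), 1815--1847.

\bibitem{lixu} H. Li and H. Xu. Adaptable high-dimensional change point detection via ridge regularization. arXiv:2605.24838.

\bibitem{lgs} H. Liu, C. Gao and R. J. Samworth. Minimax rates in sparse, high-dimensional changepoint detection. \emph{Ann. Statist.} 49 (2021); arXiv:1907.10012.

\bibitem{liuxie} Y. Liu and J. Xie. Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.} 115 (2020), 393--402.

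\bibitem{marteau} C. Marteau and P. Math\'e. General regularization schemes for signal detection in inverse problems. arXiv:1304.0943.

\bibitem{robinson} B. D. Robinson and V. Latimer. Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

\bibitem{song} F. Song, M. Wen and L. Feng. Elliptical regularized Hotelling tests for high-dimensional change-point detection. arXiv:2607.22162.

\bibitem{spokoiny} V. G. Spokoiny. Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24 (1996), 2477--2498.

\bibitem{vdv} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{vovk} V. Vovk and R. Wang. Combining p-values via averaging. \emph{Biometrika} 107 (2020), 791--808.

\bibitem{wang} P. Wang. When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

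\bibitem{zhaofeng} P. Zhao and L. Feng. Adaptive ridge-regularized Hotelling change-point tests for functional data. arXiv:2607.16976.

\bibitem{zzf} P. Zhao, L. Zhou and L. Feng. Cauchy aggregation of ridge-regularized Hotelling tests for high-dimensional change-point detection. arXiv:2606.14092.

\end{thebibliography}

\end{document}
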